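\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\db}{\bar\partial}
\newcommand{\jz}{\langle z\rangle}

\title{Exact recovery of semialgebraic graphs from polynomially many moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that a compactly supported integrable semialgebraic function of degree at most $D$ in $n$ variables is determined, among all such functions, by its linear moments of order at most $48nD^3$. Nothing is assumed about its jumps or singularities. This follows from a moment vanishing theorem for piecewise algebraic functions, whose cubic dependence on the degree is optimal. For bounded functions we also give a reconstruction. The kernel of a matrix of moments of polynomially bounded order yields a linear program (LP) on measures whose unique solution is the measure supported on the graph. Its semidefinite relaxations recover all the moments of that measure from one fixed finite set of measurements. The proof replaces the classical count of sign changes by a sequence of $\db$-equations on complex projective space.
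\end{abstract}

\maketitle

\section{Inverse problem: from finitely many moments to a graph}

A signal is often accessible only through its averages against polynomials. Henrion and Lasserre \cite{HL} showed how to pass from these \emph{linear moments} $\int x^\alpha f(x)\,dx$ to all the moments $\int x^\alpha f(x)^j\,dx$ of the measure $\mu$ carried by the graph of $f$. They characterize $\mu$ as the unique solution of an LP and approximate its moments by semidefinite programming. The graph can then be extracted with the Christoffel--Darboux kernel \cite{MPWHL}.

They present this as a counterpart of super-resolution \cite{CF}, with a thin graph in place of a few atoms. One feature of super-resolution is missing, however. A few atoms are recovered exactly from finitely many measurements, whereas the LP of \cite{HL} takes \emph{all} the linear moments as input. This is unavoidable for arbitrary $f$. We ask what happens when the graph is sparse in the sense that a moment matrix can detect, namely when it is algebraic. Exact reconstruction of semialgebraic functions was also singled out by Sarig and Yomdin \cite[\S2.6, \S3]{SY} as an ultimate goal of algebraic sampling. Three ideas bear on it.

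\subsection*{Positivity}
In one variable, the difference of two semialgebraic functions has a bounded number of sign changes. A polynomial with the same signs cannot be orthogonal to it, so finitely many moments suffice \cite[Theorem 2.2]{SY}. Certain planar domains can be treated by reduction to one variable \cite{BGY}. Lasserre and Putinar \cite{LP} combine positivity with Stokes' formula to find an equation for an algebraic boundary, when the density is constant or the exponential of a known polynomial. Related identities identify the parameters of a Gaussian truncated to an unknown set with algebraic boundary \cite{VW}. For general semialgebraic functions of several variables, the sign pattern of a difference need not be that of any polynomial.

\subsection*{Recurrences}
A differential equation for $f$ is a recurrence for its moments, and one can look for it in the kernel of a matrix of moments. This is the method of Batenkov \cite{Ba} in one variable, and of Br\'ehard, Joldes and Lasserre \cite{BJL} in several. The difficulty is to know how many moments certify a recurrence. For general holonomic functions no bound in terms of orders and degrees exists; see Batenkov and Binyamini \cite{BB}, who give univariate bounds involving the exponents at infinity. Likewise, the Zariski closure of the support of a compactly supported signed measure is visible in a large enough moment matrix \cite{Wa}, whose size depends on the measure.

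\subsection*{Cohomology}
Moments of semialgebraic functions are periods, so one may try to bound the degree of the polynomial forms needed to detect a cycle. Vanishing theorems on projective space give degree bounds for the cohomology of hypersurface complements \cite{DD}; see also \cite{Sc}. Bloom and Herrera \cite{BH} observed that a complex of forms can detect the topology of a singular space even when the Poincar\'e lemma fails for it. We borrow both ideas.

\subsection*{Contribution}
I. We prove that moments of order $48nD^3$ determine every semialgebraic function of degree at most $D$ (Theorem \ref{th-graph}). For fixed $n$ their number is polynomial in $D$. We know of no earlier explicit bound for general semialgebraic functions of two or more variables. The underlying vanishing theorem (Theorem \ref{th-alg}) has the optimal exponent of $D$.

II. We obtain a version of the LP of \cite{HL} that is exact and uses only finitely many linear moments, of order polynomial in $n$ and $D$ (Theorem \ref{th-lp}). Neither the jump set nor the equation of the graph has to be known.

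\section{Problem statement}

Let $f:\R^n\to\R$ be integrable with compact support. Functions that agree almost everywhere are identified. A nonzero $P\in\R[x,y]$ \emph{describes} $f$ if the subgraph $\{(x,y):y<f(x)\}$ is, up to a null set, a union of connected components of $\{P\neq0\}$. The \emph{degree} of $f$ is the least total degree of such a $P$. Every semialgebraic $f$ has finite degree: take $P$ vanishing on the boundary of the subgraph, which consists of the graph and of vertical walls over the jumps.

The \emph{moments of order at most $N$} of a compactly supported function or distribution $u$ are the numbers $\langle u,x^\alpha\rangle$, $|\alpha|\le N$.

\begin{problem}{\bf Exact moment completion.}
Given $n$ and $D$, find $N$ such that every $f$ of degree at most $D$, and hence every moment of its graph, can be recovered from the linear moments of order at most $N$.
\end{problem}

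\subsection*{Further notations}
Put $\jz:=1+|z|$ for $z\in\C^n$. Let $P\in\R[x,y]$ be squarefree, of degree $k\ge1$ in $y$ with leading coefficient $a(x)$, and of degree at most $D$ in $x$, where $D\geq1$. Its resultant
\[
\Delta=\Delta_P:=\operatorname{Res}_y(P,P_y)=a^{k-1}\prod_{j=1}^kP_y(x,y_j)
\]
is a nonzero multiple of $a$, of degree at most $(2k-1)D$. If $P$ has total degree at most $D$, then $\deg\Delta\le D^2$. Where $\Delta\ne0$, the \emph{roots} $y_1,\dots,y_k$ of $P(x,\cdot)$ are distinct and locally holomorphic.

If $P$ describes $f$, then $f$ coincides with one of the roots near each real point where $\Delta\neq0$. Indeed, over a small ball the real roots cut the cylinder into connected bands, and the subgraph is a union of bands. We always use the representative of $f$ that is analytic on $\{\Delta\ne0\}$.

\subsection*{A preliminary result}
Everything below rests on a statement about systems of linear differential equations. The hypersurface $\{g=0\}$ in it may have arbitrary singularities, including at infinity.

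\begin{theorem}\label{th-pf}
Let $d\ge1$ and $\kappa\ge0$ be integers. Let $0\ne g\in\R[x]$ have degree at most $d$, and let $A_1,\dots,A_n$ be $r\times r$ matrices of complex polynomials of degree at most $d-1$. Assume that on a finite Galois covering of $U:=\{z\in\C^n:g(z)\ne0\}$ there is an invertible holomorphic matrix $\Phi$ such that $g\,\partial_i\Phi=A_i\Phi$ for all $i$ and, for every $\varepsilon>0$,
\begin{equation}\label{growth}
\|\Phi^{-1}\|\le C_\varepsilon\jz^\kappa\quad\text{wherever }|g(z)|>\varepsilon .
\end{equation}
Let $v$ be a compactly supported $\C^r$-valued distribution on $\R^n$ with $g\,\partial_iv=A_iv$ for all $i$. If its moments of order at most $(n-1)d+\max(d,\kappa)$ vanish, then $v=0$ on $\{g\neq0\}$.
\end{theorem}

All proofs are collected in Section \ref{proofs}.

\section{Finite determinacy}

Jumps allow a function to switch from one root to another. The next theorem allows it to switch between arbitrary linear combinations of roots.

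\begin{theorem}\label{th-alg}
Let $u$ be integrable on $\R^n$ with compact support, and let $0\neq b\in\R[x]$ have degree at most $\delta$.
\begin{enumerate}
\item[(a)] Let $P\in\R[x,y]$ be squarefree, of degree $k\ge1$ in $y$ and at most $D$ in $x$. Suppose that near each real point where $b\Delta_P\ne0$, the function $u$ is a linear combination, with constant coefficients, of the roots of $P$. If the moments of $u$ of order at most $nk(6kD+\delta)$ vanish, then $u=0$.
\item[(b)] Suppose that $u$ is a polynomial of degree at most $k$ on each component of $\{b\ne0\}$. If its moments of order at most $(n+k)(\delta+1)$ vanish, then $u=0$.
\end{enumerate}
\end{theorem}

For $b=1$ and $P$ of total degree $D$, the order in (a) is at most $6nD^3$. Section \ref{examples} shows that the exponent $3$ cannot be lowered, and that (b) is optimal up to an absolute factor for $\delta\ge8$. Our main result is a consequence of (a).

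\begin{theorem}\label{th-graph}
Two compactly supported integrable functions on $\R^n$ of degree at most $D$ are equal if they have the same moments of order at most
\[
N=48\,n\,D^3 .
\]
If they are described by polynomials of degree at most $k$ in $y$ and at most $D$ in $x$, the order $48\,nk^2D$ suffices.

Moreover, on the set of functions of degree at most $D$ with support in $[0,1]^n$ and values in $[0,\gamma]$, the map from the moments of order at most $N$ to $f\in L^1$ is uniformly continuous.
\end{theorem}

This also applies to the marginal data of optimal transport considered in \cite{HL}. Among compactly supported densities of degree at most $D$, the marginal moments of order $48nD^3$ determine both marginals, and hence the Brenier map.

\section{An LP on measures with finitely many data}

Let $X:=[0,1]^n$ and $Y:=[0,\gamma]$. Let $f:X\to Y$, extended by zero, have degree at most $D$, and put $d\mu:=\delta_{f(x)}(dy)\,dx$ on $X\times Y$.

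Let $\mathscr E$ be the finite-dimensional space of differential operators on $\R^n$ of order at most $D$ whose coefficients are real polynomials of degree at most $5D^5$. Write $L^*$ for the formal adjoint of $L$. Given $N$, compute
\[
\mathscr K:=\Big\{L\in\mathscr E:\ \int f\,L^*(x^\alpha)\,dx=0\ \text{ for all }|\alpha|\le N\Big\}.
\]
This is the kernel of a matrix formed from the linear moments of order at most $N+5D^5$. For each $i$, pick any nonzero $L_i\in\mathscr K$ that involves no derivative other than powers of $\partial_i$. Let $g$ be the product of the leading coefficients of $L_1,\dots,L_n$. Consider the LP
\begin{equation}\label{lp}
\begin{array}{rll}
\displaystyle\inf_{\phi\in\mathscr M(X\times Y)_+}&\int y^2\,d\phi\\
\text{s.t.}&\int x^\alpha\,d\phi=\int_Xx^\alpha\,dx,&\alpha\in\N^n,\\[3pt]
&\int x^\alpha y\,d\phi=\int x^\alpha f\,dx,&|\alpha|\le N,\\[3pt]
&\int y\,L^*(g^Dx^\alpha)\,d\phi=0,&L\in\mathscr K,\ \alpha\in\N^n,
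\end{array}
\end{equation}
over nonnegative measures. The first and third families of constraints require no further measurement.

The relaxation of order $s$ is the usual one. The moments of $\phi$ are replaced by a vector indexed by the monomials of degree at most $2s$, and the constraints of degree at most $2s$ are kept. The moment matrix and the localizing matrices of $x_i(1-x_i)$ and $y(\gamma-y)$ are required to be positive semidefinite.

\begin{theorem}\label{th-lp}
There is an effective absolute constant $c$ such that the following hold whenever $N\ge c\,n^2D^{14}$.
\begin{enumerate}
\item[(i)] The operators $L_i$ exist. For every choice of them, $L_if=0$ as distributions on $\R^n$, and $f$ is smooth outside $\{g=0\}$.
\item[(ii)] The measure $\mu$ is the unique optimal solution of \eqref{lp}.
\item[(iii)] With $N$ fixed and $s\to\infty$, optimal solutions of the relaxations converge entrywise to the full moment sequence of $\mu$.
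\end{enumerate}
\end{theorem}

The third family in \eqref{lp} cannot be dropped. Suppose $f$ takes values in a compact subset of $(0,\gamma)$ and is not a polynomial. Moving $f$ slightly towards its $L^2(X)$ projection onto the polynomials of degree at most $N$ preserves the data and lowers the cost. So the first two families alone do not recover $\mu$ for any $N$.

\section{Examples}\label{examples}

Below, $\chi$ denotes the indicator function of $\{q>0\}$, where $q:=1-x_2^2-\dots-x_n^2$. For $n=1$ this means $\chi=q=1$.

\subsection{A step function}
Let $f=0.1$ on $[0,1/2)$ and $f=0.9$ on $[1/2,1]$, as in \cite{HL}. For $L=p(x)\partial$ with $p$ cubic, $Lf$ is a combination of Dirac masses at $0,1/2,1$. The three conditions $\langle Lf,x^j\rangle=0$, $j\le2$, force $p$ to be a multiple of $x(2x-1)(x-1)$. In this case the kernel computation is Prony's method.

\subsection{The cubic order in Theorem \ref{th-alg}(a) is necessary}
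For $m\geq3$ let
\[
P=q\prod_{j=1}^m(y^2-x_1-j)(y-2^jx_1+4^j),
\]
which has degree $D\le3m+2$. Its resultant vanishes on $\{q=0\}$ and at the $\binom m2$ distinct abscissas $x_1=2^i+2^j$, $i<j$. On each interval between consecutive such abscissas, take any combination of the independent functions $\sqrt{x_1+j}$. Extend by zero and multiply by $\chi$.

These functions satisfy the hypothesis with $b=1$ and form a space of dimension $m(\binom m2-1)$. The vanishing of their moments of order at most $N$ amounts to $N+1$ linear conditions. So a nonzero one has vanishing moments up to order $m(\binom m2-1)-2\sim D^3/54$.

\subsection{Graphs need at least quadratic order}
Let $m=D-5\ge1$ and
\[
P_c=y-1-x_1^m+\sum_{i+j\le m,\ (i,j)\ne(0,1)}c_{ij}x_1^iy^j .
\]
For small $c$, the polynomial $P_c$ is irreducible and has a root $f_c$ close to $1+x_1^m$ on $[0,1]$. By irreducibility, $f_c$ determines $c$. The function $f_c(x_1)1_{[0,1]}(x_1)\chi$ is described by $yx_1(1-x_1)qP_c$, so it has degree at most $D$. Its moments of order at most $N$ are determined by $N+1$ continuous functions of $c$. By invariance of domain, uniqueness requires $N+1\ge(D-5)(D-2)/2$.

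\subsection{Piecewise polynomials}
Let $\delta\ge8$. Piecewise polynomials in $x_1$ of degree at most $k$ with $\delta-2$ knots, multiplied by $\chi$, show that the order $(k+1)(\delta-3)-2$ is insufficient in Theorem \ref{th-alg}(b).

Next let $p$ have degree $m=\lfloor\delta/2\rfloor$ and $m$ distinct real zeros. For small $\eta>0$ and $b=\sum_ip(x_i)^2-\eta$, the bounded set $\{b<0\}$ has at least $m^n$ components. Since $\binom{N+n}n<(3(N+n)/n)^n$, no order $N\le n(m/3-1)$ suffices even for piecewise constants. Thus the optimal order is comparable to $(n+k)\delta$.

\section{Proofs}\label{proofs}

\subsection*{Proof of Theorem \ref{th-pf}}
Put $N=(n-1)d+\max(d,\kappa)$. We regard $v$ as a current in $\C^n$ and construct a primitive that decays at infinity. We then make its support bounded, and finally test against high powers of $g$.

\emph{Step 1: a decaying primitive.}
Write $z=x+i\xi$, $A=\sum_jA_j\,dz_j$ and $dz=dz_1\wedge\dots\wedge dz_n$. The compactly supported $\C^r$-valued current
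\[
T:=v(x)\,\delta_0(\xi)\,d\xi_1\wedge\dots\wedge d\xi_n
\]
satisfies $g\,dT=A\wedge T$. On $U$ define $\nabla:=d-g^{-1}A\wedge{}$, which is locally $\Phi\circ d\circ\Phi^{-1}$. With $d=\partial+\db$, define on $\C^n$
\[
\Lambda_p\tau:=g\,\partial\tau-A\wedge\tau-p\,dg\wedge\tau .
\]
Locally on $U$ we have $\Lambda_p=g^{p+1}\Phi\circ\partial\circ\Phi^{-1}g^{-p}$. Hence
\begin{equation}\label{complex}
\Lambda_p\Lambda_{p-1}=0,\qquad\db\Lambda_p=-\Lambda_p\db .
\end{equation}
These are identities between operators with polynomial coefficients, so they hold for currents on all of $\C^n$.

Let $T_p$ be the component of $T$ of bidegree $(p,n-p)$. Taking the component of bidegree $(p,n+1-p)$ of $g\,dT=A\wedge T$ and multiplying by $g^{p-1}$ gives
\begin{equation}\label{cocycle}
\db(g^pT_p)+\Lambda_{p-1}(g^{p-1}T_{p-1})=0,\qquad1\le p\le n .
\end{equation}

Let $H$ be the hyperplane at infinity of complex projective space $\PP^n$. Let $\mathscr C_M$ be the space of currents on $\PP^n$ with values in $\mathscr O(-MH)^r$ that are smooth near $H$. Equivalently, its elements are the currents $\tau$ on $\C^n$ such that $\zeta^{-M}\tau$ extends smoothly across $H$, where $\zeta$ is a local equation of $H$. It contains all compactly supported currents. Along $H$, the poles of $g$, $dg$ and $A$ have orders at most $d$, $d+1$ and $d+1$. Therefore
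\[
\Lambda_p\mathscr C_M\subset\mathscr C_{M-d-1}.
\]
A smooth $j$-form on $\PP^n$ has Euclidean norm $O(|z|^{-j})$. So an element of $\mathscr C_M$ of degree $j$ is $O(|z|^{-M-j})$ at infinity.

We use three classical facts \cite{Bo,GH}, for $M>0$.
\begin{itemize}
\item Dolbeault cohomology can be computed with currents. An exact current has a $\db$-primitive that is smooth wherever the current is smooth, by the Green operator and elliptic regularity.
\item (Serre) A $(0,n)$-current in $\mathscr C_M$ is $\db$-exact if it annihilates $q\,dz$ for all polynomials $q$ of degree at most $M-n-1$.
\item (Bott) $H^j(\PP^n,\Omega^p(-M))=0$ for $0\le j<n$ and all $p$.
\end{itemize}

Put $M_p:=N+n+1-p(d+1)$. Then $M_{n-1}\ge\kappa+2$ and $M_n\ge1$. We construct $\sigma_p\in\mathscr C_{M_p}$ of bidegree $(p,n-1-p)$, for $0\le p<n$, such that
\[
\db\sigma_p=\rho_p,\qquad\text{where}\quad\rho_0:=T_0,\quad\rho_p:=g^pT_p-\Lambda_{p-1}\sigma_{p-1}.
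\]
Since $\int T_0\wedge q\,dz=\pm\langle v,q\rangle=0$ for $\deg q\le N$, Serre duality provides $\sigma_0$. Suppose $\sigma_{p-1}$ has been constructed, with $p\le n$. Then $\rho_p\in\mathscr C_{M_p}$, and by \eqref{complex} and \eqref{cocycle},
\[
\db\rho_p=\db(g^pT_p)+\Lambda_{p-1}\rho_{p-1}=0 .
\]
For $p<n$, Bott's theorem provides $\sigma_p$. For $p=n$, the current $\rho_n$ is a holomorphic section of $\Omega^n(-M_n)^r$, so it is zero.

On $U$ put $S:=\sum_{p<n}g^{-p}\sigma_p$. Since $\nabla(g^{-p}\sigma_p)=g^{-p}\db\sigma_p+g^{-p-1}\Lambda_p\sigma_p$, we obtain $\nabla S=T$. Now fix $\varepsilon>0$ and let $U_\varepsilon:=\{|g|>\varepsilon\}\subset\C^n$. By \eqref{growth},
\begin{equation}\label{decay}
|\Phi^{-1}S|=O(|z|^{-n-1})\quad\text{at infinity over }U_\varepsilon .
\end{equation}

\emph{Step 2: a primitive with bounded support.}
For large $R$, the current $S$ is smooth and $\nabla S=0$ on $W:=U_\varepsilon\cap\{|z|>R\}$. So $\omega:=\Phi^{-1}S$ is an ordinary closed $(n-1)$-form on the part $\widetilde W$ of the covering that lies over $W$. We claim that its periods vanish.

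By Hardt's triviality theorem \cite[Theorem 9.3.2]{BCR}, after increasing $R$ there is a semialgebraic homeomorphism $W\simeq F\times(R,\infty)$ whose second component is $|z|$. The semialgebraic set $F$ deformation retracts onto a compact semialgebraic subset. Triangulate this subset and lift the triangulation to the covering. Every class in $H_{n-1}(\widetilde W)$ is then represented, for each $t>R$, by the copy $c_t$ at level $t$ of one fixed simplicial cycle.

The projections of the simplices of $c_t$ form semialgebraic families of $(n-1)$-dimensional subsets of the ball of radius $t$. By the Cauchy--Crofton formula their volumes are $O(t^{n-1})$ \cite[Chapter 5]{YC}. Integration over semianalytic cycles computes the de Rham pairing \cite{BH}. Hence $\int_{c_t}\omega$ is the period of the class. It is independent of $t$, and it is $O(t^{-2})$ by \eqref{decay}. This proves the claim.

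By de Rham's theorem, $\omega=d\eta$ on $\widetilde W$ with $\eta$ smooth. (For $n=1$ this means $\omega=0$, and we take $\eta=0$.) Averaging $\Phi\eta$ over the deck group gives a form $\eta'$ on $W$ with $\nabla\eta'=S$. Let $\beta$ be a smooth function equal to $0$ for $|z|\le R+1$ and to $1$ for $|z|\ge R+2$. Then $S':=S-\nabla(\beta\eta')$ satisfies
\[
\nabla S'=T\ \text{ on }U_\varepsilon,\qquad S'=0\ \text{ for }|z|>R+2 .
\]

\emph{Step 3: conclusion.}
Let $\theta\in C^\infty(\C)$ be $0$ on $\{|w|\le2\varepsilon\}$ and $1$ on $\{|w|\ge3\varepsilon\}$. Fix a polynomial $q$ and put $\psi_j:=\theta(g)\,g^jq\,dz$. The supports of the $\psi_j$ meet that of $S'$ within a fixed compact subset of $U_\varepsilon$, near which $S'$ has finite order. As $A\wedge dz=0$,
\[
\langle v,\theta(g)g^jq\rangle=\pm\int dS'\wedge\psi_j=\pm\int S'\wedge g^jq\,d(\theta(g))\wedge dz .
\]
The last test form is supported in $\{|g|\le3\varepsilon\}$, and differentiating it costs only powers of $j$. So these numbers are $O((4\varepsilon)^j)$.

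On $\R^n\cap U$ the distribution $v$ is analytic, because $\Phi^{-1}v$ is locally constant. Let $\nu$ be the image of the measure $\theta(g)qv\,dx$ under the real map $g$. It is a compactly supported measure on $\R$ whose $j$-th moment is $O((4\varepsilon)^j)$. Its Cauchy transform therefore extends holomorphically to $\{|w|>4\varepsilon\}$. By Stieltjes inversion, $\nu$ is supported in $[-4\varepsilon,4\varepsilon]$.

Thus, for any continuous $\varphi$ vanishing on that interval, $\varphi(g)v$ is orthogonal to every polynomial $q$, and so it is zero. Hence $v=0$ on $\{|g|>4\varepsilon\}$. Let $\varepsilon\to0$. \qed

\subsection*{Three lemmas}

\begin{lemma}\label{cut}
Let $\tau$ be a finite sum of distributions $c\,\partial^\alpha u$ with $c$ smooth, $u$ locally integrable and $|\alpha|\le m$. If $0\ne b\in\R[x]$ and $\tau=0$ on $\{b\ne0\}$, then $b^m\tau=0$.
\end{lemma}

\begin{proof}
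Let $\beta\in C_c^\infty(\R)$ equal $1$ near $0$. For a test function $\varphi$ we have $\langle\tau,b^m\varphi\rangle=\langle\tau,b^m\beta(b/\varepsilon)\varphi\rangle$. The derivatives of order at most $m$ of the last test function are bounded as $\varepsilon\to0$. The measure of their supports tends to zero. So the pairing tends to zero.
\end{proof}

In the next two lemmas, $P$ is as in Theorem \ref{th-alg}(a). Its roots are single valued on a connected finite Galois covering of $\{z\in\C^n:\Delta\ne0\}$, namely a component of the space of orderings of the roots. For $n=1$, cubic degree bounds for differential equations of algebraic functions are known \cite{BCLSS}. We also need to control the inverse of a fundamental matrix.

\begin{lemma}\label{minor}
Let $t\ge1$, and let $m$ be any minor of $(\partial^\alpha y_j)_{|\alpha|\le t,\,j\le k}$, including the empty minor $1$. Then $|a\Delta^{2t}m|\le C\jz^{(4tk-2t+1)D}$.
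\end{lemma}

\begin{proof}
We have $\partial^\alpha y_j=(Q_\alpha/P_y^{2|\alpha|})(z,y_j)$, where $Q_0=y$ and applying $\partial_i$ replaces $Q=Q_\alpha$ by
\[
(Q_{x_i}P_y-Q_yP_{x_i})P_y-2|\alpha|\,Q\,(P_{yx_i}P_y-P_{yy}P_{x_i}).
\]
Each step raises the degree in $y$ by at most $2k-2$ and the degree in $x$ by at most $2D$. Put $s=2t(k-1)+1$. By the product formula for $\Delta$, the function $a\Delta^{2t}m$ is $a^s$ times a polynomial in $(z,y_1,\dots,y_k)$ of degree at most $s$ in each $y_j$ and at most $2tkD$ in $z$.

Landau's inequality bounds $|a|\prod_j\max(1,|y_j|)$ by the Euclidean norm of the coefficients of $P(z,\cdot)$, which is $O(\jz^D)$. This gives the exponent $sD+2tkD$.
\end{proof}

\begin{lemma}\label{system}
Let $y_1,\dots,y_r$ be a basis of the complex span of the roots, with $r\ge1$. There are multi-indices $\alpha_1=0,\alpha_2,\dots,\alpha_r$ of length less than $r$, a nonzero real polynomial $h$, and real polynomial matrices $B_1,\dots,B_n$, with the following properties. The degrees of $h$ and $B_l$ are at most $4k^2D$. The matrix $\Phi=(\partial^{\alpha_i}y_j)_{i,j\le r}$ is invertible where $h\Delta\ne0$, and there
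\[
h\,\partial_l\Phi=B_l\Phi,\qquad\|h\,\Phi^{-1}\|\le C\jz^{4k^2D}.
\]
\end{lemma}

\begin{proof}
Linearly independent analytic functions have a nonzero generalized Wronskian $\det\Phi$ with $|\alpha_i|\le i-1$ \cite{BD}. Put $w:=a\Delta^{2k}\det\Phi$, and let $\ell$ be the order of the deck group. This group acts on $\Phi$ by right multiplication by constant matrices, so $w^\ell$ is single valued. By Lemma \ref{minor} with $t=k$ and the theorems of Riemann and Liouville, $w^\ell$ is a polynomial of degree at most $\ell(4k^2-2k+1)D$.

Let $h$ be a nonzero polynomial of least degree such that $w^\ell$ divides $h^\ell$. An irreducible factor that does not divide $\Delta$ occurs in $w^\ell$ with multiplicity divisible by $\ell$, since $w$ is locally holomorphic off $\{\Delta=0\}$. Hence $(h/w)^\ell$ divides $\Delta^\ell$. It follows that
\[
\deg h\le4k^2D,\qquad|h/w|\le C\jz^{(2k-1)D}.
\]

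Put $B_l:=h\,(\partial_l\Phi)\Phi^{-1}$. By Cramer's rule, each nonzero entry of $B_l$ or of $h\Phi^{-1}$ has the form $\pm(h/w)\,a\Delta^{2k}m$, with $m$ a minor as in Lemma \ref{minor} for $t=k$. So these entries are $O(\jz^{4k^2D})$. The matrix $B_l$ is single valued, hence polynomial of the stated degree.

Finally, conjugation permutes the roots. Near a real point, $\overline{\Phi(\bar z)}$ is therefore $\Phi(z)$ times a constant invertible matrix. So $w^\ell$ is proportional to its conjugate polynomial, and $(\partial_l\Phi)\Phi^{-1}$ is real at real points. We may thus take $h$ real, and then $B_l$ is real.
\end{proof}

\subsection*{Proof of Theorem \ref{th-alg}}
(a) If the only root is zero there is nothing to prove. Otherwise use Lemma \ref{system} and put $v:=(\partial^{\alpha_i}u)_{i\le r}$. The distributions $h\,\partial_lv-B_lv$ vanish on $\{b\Delta\neq0\}$ and involve at most $k$ derivatives of $u$. By Lemma \ref{cut}, $g\,\partial_lv=A_lv$ on $\R^n$, where
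\[
g:=(b\Delta)^kh,\qquad A_l:=(b\Delta)^kB_l .
\]
These have degree at most $4k^2D+k\delta+k(2k-1)D\le d-1$, with $d:=k(6kD+\delta)$. Also $\|g\Phi^{-1}\|\le C\jz^d$, so \eqref{growth} holds with $\kappa=d$.

The moments of $u$ vanish up to order $nd$, and so do those of its derivatives. Theorem \ref{th-pf} gives $v=0$ on $\{g\ne0\}$. The first entry of $v$ is $u$.

(b) Let $v^0:=(\partial^\alpha u)_{|\alpha|\le k}$. On $\{b\ne0\}$ we have $\partial_iv^0=J_iv^0$, where the $J_i$ are the commuting nilpotent shift matrices. By Lemma \ref{cut}, $b^{k+1}(\partial_iv^0-J_iv^0)=0$ on $\R^n$. Hence $v:=b^kv^0$ satisfies
\[
b\,\partial_iv=(k\,\partial_ib+bJ_i)\,v .
\]
The fundamental matrix $b^k\exp(\sum_iz_iJ_i)$ satisfies \eqref{growth} with $g=b$ and $\kappa=k$. The moments of $v$ vanish up to order $(n+k)(\delta+1)-k\delta=n(\delta+1)+k$. Apply Theorem \ref{th-pf} with $d=\delta+1$. \qed

\subsection*{Proof of Theorem \ref{th-graph}}
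Let $P$ and $\tilde P$ describe $f$ and $\tilde f$, with degrees at most $k$ in $y$ and at most $D$ in $x$. The squarefree part of $P\tilde P$ describes both functions. Its degrees are at most $2k$ in $y$ and $2D$ in $x$. Where its resultant is nonzero, $f-\tilde f$ is locally a difference of two roots. Theorem \ref{th-alg}(a) with $b=1$ gives the order $6n(2k)^2(2D)=48nk^2D$. The first assertion is the case $k=D$.

The moment map is continuous on the set in the last assertion, and we have shown that it is injective. So it remains to prove that this set is compact in $L^1$. Let $f_j$ be a sequence in it, described by polynomials $P_j$ of norm one and degree at most $D$. Along a subsequence, $P_j\to P\ne0$. On each relatively compact connected open subset of $\{P\neq0\}$, the indicator of the subgraph of $f_j$ is a.e.\ constant for large $j$. There are finitely many components. So along a further subsequence these indicators converge a.e.\ to that of a union of components. The $L^1$ distance between two functions is the measure of the symmetric difference of their subgraphs, which here lies in $[0,1]^n\times[0,\gamma]$. Hence $f_j$ converges in $L^1$ to a function described by $P$. \qed

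\subsection*{Proof of Theorem \ref{th-lp}}
Let a squarefree $P$ of total degree at most $D$ describe $f$. If $f=0$, assertion (i) is clear and the constraint $\int y\,d\phi=0$ gives (ii). So assume $f\ne0$ in Steps 1--4. All constants implied in degree bounds are absolute and effective.

We first record a consequence of Lemma \ref{minor} with $t=D$. Let $M$ be a real operator of order at most $D$ with polynomial coefficients of degree $O(D^5)$. The functions $\Delta^{2D+1}My_j$ are bounded by a constant times $\jz^{O(D^5)}$. Their symmetric functions are therefore polynomials, and
\begin{equation}\label{image}
\prod_j\big(y-\Delta^{2D+1}My_j\big)\in\R[x,y]
\end{equation}
has degree at most $D$ in $y$ and $O(D^6)$ in $x$.

\emph{Step 1: every $L\in\mathscr K$ satisfies $Lf=0$ on $\{\Delta\neq0\}$.}
Let $u$ be the function equal to $\Delta^{2D+1}Lf$ on $\{\Delta\ne0\}$. It is bounded with compact support. By Lemma \ref{cut}, $\Delta^Du=\Delta^{3D+1}Lf$ as distributions. So the moments of $\Delta^Du$ vanish up to order $N-4D^3$.

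On $\{\Delta\neq0\}$, the function $\Delta^Du$ is locally a root of \eqref{image} with $M=\Delta^DL$. Apply Theorem \ref{th-alg}(a) to the squarefree part of that polynomial, with $b=\Delta$. The required order is $O(nD^8)$, so $u=0$.

\emph{Step 2: $\mathscr K$ contains enough operators.}
Suppose that a real operator $L$, of order at most $D$ with coefficients of degree at most $4D^5$, annihilates all the roots. Then $\Delta^DLf=0$ by Lemma \ref{cut}, so $\Delta^DL\in\mathscr K$. This applies to the components of the operators
\begin{equation}\label{pfaff}
u\mapsto h\,\partial_lv-B_lv,\qquad v=(\partial^{\alpha_i}u)_{i\le r},
\end{equation}
of Lemma \ref{system}.

Fix a direction $l$. For $u$ in the span of the roots, induction gives $h^j\partial_l^ju=p_jv$, where $p_j$ is a row of real polynomials of degree at most $4jD^3$, independent of $u$. The $r+1$ rows $p_0,\dots,p_r$ have length $r$. By Cramer's rule they satisfy a nontrivial relation $\sum_jc_jp_j=0$ in which each nonzero $c_j$ is, up to sign, a minor not involving $p_j$. The nonzero operator $\sum_jc_jh^j\partial_l^j$ annihilates the roots. Its coefficients have degree at most $2r(r+1)D^3\le4D^5$. So $L_l$ exists.

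\emph{Step 3: if $L\in\mathscr K$ involves only $\partial_n$, then $Lf=0$ on $\R^n$.}
Write $x=(x',t)$. The polynomial $\Delta$ depends on $t$. Otherwise $f(x',\cdot)$ would be analytic with compact support for almost all $x'$, and $f$ would vanish. For $0\le j<D^3$ put
\[
\varphi_j(x'):=\int f\,L^*(t^j)\,dt .
\]
This function is bounded with compact support, and its moments vanish up to order $N-j$. We claim that $\varphi_j=0$. This is immediate if $n=1$, so let $n\ge2$.

Lagrange's identity gives an operator $M$, of order less than $D$ with coefficients of degree $O(D^5)$, such that
\[
u\,L^*(t^j)-t^jLu=\partial_t(Mu)
\]
for smooth $u$. By Step 1, $f\,L^*(t^j)=\partial_t(Mf)$ on $\{\Delta\ne0\}$, and the left side is bounded. If $\Delta(x',\cdot)\not\equiv0$, then $Mf(x',\cdot)$ therefore has finite one-sided limits at the real zeros of $\Delta(x',\cdot)$, and $\varphi_j(x')$ is a signed sum of these limits. We show that they are algebraic functions of controlled degree.

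Replace $y$ by $\Delta^{2D+1}y$ in \eqref{image}, and divide by the greatest common divisor of the coefficients in $\R[x]$. The result is a polynomial $R(x,y)$ coprime to $\Delta$, with $R(x,Mf)=0$ on $\{\Delta\ne0\}$. Its degrees are at most $D$ in $y$ and $O(D^6)$ in $x$. Hence
\[
Q(x',y):=\operatorname{Res}_t(R,\Delta)
\]
is a nonzero element of the ideal $(R,\Delta)$, of degree at most $D^3$ in $y$ and $O(D^8)$ in $x'$.

Let $\Delta_0$ be the squarefree part of $\Delta$. Let $b(x')$ be the product of $\operatorname{Res}_t(\Delta_0,\partial_t\Delta_0)$ and the leading coefficient of $Q$ in $y$. It is nonzero, of degree $O(D^8)$. Near a point $x_0'$ with $b(x'_0)\ne0$, the real zeros of $\Delta(x',\cdot)$ are finitely many distinct analytic functions. Let $\xi(x')$ be one of them, and let $\zeta(x')$ be the limit of $Mf$ at $\xi(x')$ from a fixed side. Then $Q(x',\zeta(x'))=0$.

Consider the cluster set of $Mf$ at $(x_0',\xi(x_0'))$, approached from that side of the graph of $\xi$. It is a nested intersection of closed intervals of $[-\infty,\infty]$, hence connected. Its finite elements are zeros of $Q(x_0',\cdot)\not\equiv0$. So it is the single point $\zeta(x_0')$, and $\zeta$ is continuous at $x_0'$.

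If $Q$ does not depend on $y$, there are no such limits where $b\neq0$, and $\varphi_j=0$. Otherwise let $Q_0$ be the squarefree part of $Q$. By continuity, each $\zeta$ is locally one fixed root of $Q_0$ wherever $b\Delta_{Q_0}\ne0$. So Theorem \ref{th-alg}(a) applies to $\varphi_j$ in $n-1$ variables. The required order is $O(nD^{14})$, and the claim follows.

For almost every $x'$, the univariate distribution $Lf(x',\cdot)$ thus annihilates $t^j$ for all $j<D^3$. By Step 1 and Lemma \ref{cut}, its product with $\Delta(x',\cdot)^D$ is zero, and this nonzero polynomial has degree at most $D^3$. By Euclidean division the distribution annihilates all polynomials. It has compact support, so it is zero. Fubini's theorem gives $Lf=0$. The same argument applies in each coordinate direction.

\emph{Step 4: proof of (i) and (ii).}
By Step 3, $L_if=0$ for all $i$. The wave front set of $f$ therefore lies in the characteristic set of each $L_i$ \cite[Theorem 8.3.1]{Ho}. Over $\{g\ne0\}$ these sets have empty intersection, so $f$ is smooth there. This proves (i).

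For $L\in\mathscr K$, Step 1 and continuity give $Lf=0$ on $\{g\ne0\}$. Lemma \ref{cut} then gives $g^DLf=0$. So $\mu$ is feasible for \eqref{lp}.

Let $\phi$ be any feasible measure. Its marginal on $X$ is Lebesgue measure. Let $u(x)$ be the conditional mean of $y$ given $x$, extended by zero. For $L\in\mathscr K$, all moments of the compactly supported distribution $g^DLu$ vanish, so $g^DLu=0$. By Step 2, the operators \eqref{pfaff} annihilate $u$ on $\{g\Delta\ne0\}$. Thus $\Phi^{-1}v$ is locally constant on $\{gh\Delta\ne0\}$, and there $u$ is locally a linear combination of the roots of $P$.

Apply Theorem \ref{th-alg}(a) to $u-f$ with $b=gh$, whose degree is $O(nD^5)$. The required order is $O(n^2D^6)$, so $u=f$. We finish with the convexity argument of \cite{HL}:
\[
\int y^2\,d\phi=\int y^2\,d\mu+\int(y-f(x))^2\,d\phi .
\]
The last term vanishes only for $\phi=\mu$. This proves (ii).

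\emph{Step 5: proof of (iii).}
The argument is standard; compare \cite{HL}. The semidefinite constraints bound each pseudo-moment independently of $s$. So optimal solutions exist, and every subsequence of them has an entrywise convergent subsequence. The quadratic module is Archimedean, so by Putinar's theorem \cite{Pu} the limit is the moment sequence of a measure on $X\times Y$. This measure is feasible for \eqref{lp}. Its cost is at most that of $\mu$, since $\mu$ is feasible for every relaxation. By (ii) it equals $\mu$. \qed

\section{Conclusion}

For semialgebraic signals, graph recovery from linear measurements needs only finitely many data, in every dimension and whatever the singularities. The order of the moments needed is polynomial in the degree and the dimension, both for uniqueness and for reconstruction by an LP on measures.

Several quantitative questions remain open. The cubic order is optimal for linear combinations of roots, but for graphs our bounds leave a gap between $D^2$ and $D^3$. The exponent $14$ in the reconstruction has not been optimized. Finally, the kernel computation assumes exact data, and the stability in Theorem \ref{th-graph} comes without an explicit modulus.

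\begin{thebibliography}{99}
\bibitem{Ba} D. Batenkov, Moment inversion problem for piecewise D-finite functions, Inverse Problems 25 (2009), 105001.
\bibitem{BB} D. Batenkov, G. Binyamini, Moment vanishing of piecewise solutions of linear ODEs, arXiv:1302.0991.
\bibitem{BGY} D. Batenkov, V. Golubyatnikov, Y. Yomdin, Reconstruction of planar domains from partial integral measurements, arXiv:1205.5661.
\bibitem{BH} T. Bloom, M. Herrera, De Rham cohomology of an analytic space, Invent. Math. 7 (1969).
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
\bibitem{BCLSS} A. Bostan, F. Chyzak, G. Lecerf, B. Salvy, \'E. Schost, Differential equations for algebraic functions, Proc. ISSAC 2007.
\bibitem{BD} A. Bostan, P. Dumas, Wronskians and linear independence, Amer. Math. Monthly 117 (2010).
\bibitem{Bo} R. Bott, Homogeneous vector bundles, Ann. of Math. 66 (1957).
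\bibitem{BJL} F. Br\'ehard, M. Joldes, J. B. Lasserre, On moment problems with holonomic functions, Proc. ISSAC 2019.
\bibitem{CF} E. Cand\`es, C. Fernandez-Granda, Towards a mathematical theory of super-resolution, Comm. Pure Appl. Math. 67 (2014).
\bibitem{DD} P. Deligne, A. Dimca, Filtrations de Hodge et par l'ordre du p\^ole pour les hypersurfaces singuli\`eres, Ann. Sci. \'Ecole Norm. Sup. 23 (1990).
\bibitem{GH} P. Griffiths, J. Harris, Principles of Algebraic Geometry, Wiley, 1978.
\bibitem{HL} D. Henrion, J. B. Lasserre, Graph recovery from incomplete moment information, arXiv:2011.05170.
\bibitem{Ho} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, Springer, 1983.
\bibitem{LP} J. B. Lasserre, M. Putinar, Reconstruction of algebraic-exponential data from moments, arXiv:1401.6831.
\bibitem{MPWHL} S. Marx, E. Pauwels, T. Weisser, D. Henrion, J. B. Lasserre, Semi-algebraic approximation using Christoffel--Darboux kernel, Constr. Approx. 54 (2021).
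\bibitem{Pu} M. Putinar, Positive polynomials on compact semi-algebraic sets, Indiana Univ. Math. J. 42 (1993).
\bibitem{SY} N. Sarig, Y. Yomdin, Signal acquisition from measurements via non-linear models, arXiv:0810.5206.
\bibitem{Sc} P. Scheiblechner, Effective de Rham cohomology -- the hypersurface case, arXiv:1112.2489.
\bibitem{VW} A. V\'ari-Kakas, M. Wiedmer, A general approach to polynomial-time truncated learning via low-degree moments, arXiv:2612.08812.
\bibitem{Wa} M. Wageringel, Truncated moment problems on positive-dimensional algebraic varieties, arXiv:2203.01269.
\bibitem{YC} Y. Yomdin, G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Math. 1834, Springer, 2004.
\end{thebibliography}

\end{document}
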